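# Softmax-Weighted and Switching Methods for Proper Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies proper multi-distribution learning, in which a single member of a hypothesis class must be accurate for each of $k$ clients. The known learners whose sample complexity is additive in $k$ and the VC dimension $d$ return votes or mixtures. Awasthi, Haghtalab and Zhao (2023) asked what properness costs. In the realizable case we show that the minimax sample complexity over classes of Helly number $h$ is $\tilde\Theta((k+d\min\{k,h\})/\epsilon)$. For halfspaces in $\mathbb R^p$, and for convex programs with $k$ chance constraints, this replaces $kp/\epsilon$ by $(k+p^2)/\epsilon$. We then allow Massart label noise of rate $\eta$. For halfspaces with margin $\gamma$, a polynomial-time method finds one halfspace with error at most $\eta+\epsilon$ on every client from $\tilde O((k+\gamma^{-2})(\eta+\epsilon)/\epsilon^2)$ samples, and the term in $k$ is optimal. The second algorithm adapts the switching rule of the softmax-weighted switching gradient method of Luo, Upadhyay, Moon and Hashemi (2026).

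## 1 Introduction

Multi-distribution learning (MDL) asks for a classifier $c$ that satisfies

$$\max_{1\le i\le k}\ \big(\mathrm{err}_i(c)-\eta_i\big)\le\epsilon, \tag{1}$$

where $\mathrm{err}_i$ is the error under the distribution of client $i$, and $\eta_i$ is that client's noise level. Without noise, sampling every client separately costs $\tilde O(dk/\epsilon)$ examples. Adaptive sampling reduces this to $\tilde O((d+k)/\epsilon)$ (Blum et al., 2017; Chen et al., 2018; Nguyen and Zakynthinou, 2018).

These additive bounds come from combining many hypotheses. A combination is of no use when the output must be one linear model, or one decision vector of an optimization problem. Awasthi et al. (2023) therefore posed the question: *what is the sample complexity of proper multi-distribution learning?* Zhang et al. (2024) constructed a class for which proper agnostic learning needs $\Omega(dk/\epsilon^2)$ samples. Their example leaves open what structure in a class restores the additive rate, and whether that rate can be reached efficiently under noise. There are three obstacles.

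**Game dynamics end in a mixture.** Existing methods let the learner play against dual weights that accumulate the clients' losses. The guarantee then concerns the whole sequence of hypotheses, and each individual hypothesis may fail some client.

**Rounding magnifies the error.** In a class of Helly number $h$, a mixture can be rounded to a member of the class at the price of a factor $h$ in error (Bousquet et al., 2020). Measuring every client's loss to accuracy $\epsilon/h$ costs $kh/\epsilon$ samples. For halfspaces $h\approx d$, so nothing is gained.

**Noise makes averaging unsafe.** Under Massart noise the set of halfspaces with $\mathrm{err}_i\le\eta_i+\epsilon$ is not convex. An average of acceptable iterates need not be acceptable.

A related method is that of Luo et al. (2026) for constrained worst-client optimization, which has no dual variables. Each client estimates its constraint *at the current primal iterate* on a mini-batch. A softmax of these estimates weights the clients, and a threshold test switches between objective steps and constraint steps.

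Our first algorithm has weights of a similar form, and our second adapts the switching rule. With softmax weights we can take an entire list of hypotheses as the iterate and monitor one constraint on that list at accuracy about $\epsilon$, which removes the $kh/\epsilon$ cost. With switching we certify individual iterates, so averaging is unnecessary. Luo et al. draw new batches in every round. To obtain additive bounds, we keep each batch until it detects a violation. Appendix E discusses related work and the ideas we borrow.

### 1.1 Contributions

- **Minimax Rate of Proper Learning:** We determine the realizable sample complexity up to logarithmic factors, as a function of $k$, $d$, $h$ and $\epsilon$ (Main Theorems 4.3 and 4.4). Properness multiplies the term in $d$ by $\min\{k,h\}$ and leaves the term in $k$ unchanged.
- **Halfspaces and Chance Constraints:** In dimension $p$, both problems are solved with $\tilde O((k+p^2)/\epsilon)$ samples, without any margin or tolerance (Corollary 4.5).
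- **Efficient Proper Learning under Noise:** For margin halfspaces with client-specific Massart noise, we give a first-order method with additive sample complexity, and a matching lower bound for its dependence on $k$ (Main Theorems 4.7 and 4.8).

## 2 Problem Setup

**Problem Formulation.** Client $i\in[k]=\{1,\dots,k\}$ has an unknown distribution $\mathcal D_i$ on $\mathcal X\times\{\pm1\}$. The error set of a classifier $c$ is $E(c)=\{(x,y):c(x)\ne y\}$, and $\mathrm{err}_i(c)=\mathcal D_i(E(c))$.

A learner repeatedly chooses a client and receives an independent example from it. Its sample complexity is the total number of examples drawn. A *proper* learner for a class $\mathcal H$ must return some $\hat c\in\mathcal H$ that satisfies (1) with probability at least $1-\delta$. The levels $\eta_i$ are known, and $\epsilon,\delta\in(0,1/2]$.

**Notations.** We write $[\operatorname{softmax}(\mathbf g)]_i=e^{g_i}/\sum_je^{g_j}$ and set $\operatorname{sign}(0)=+1$. A vector $w$ is identified with the classifier $x\mapsto\operatorname{sign}\langle w,x\rangle$. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in all parameters. We adopt the usual measurability conventions for VC classes.

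## 3 Algorithm

**Softmax Weights on a List of Hypotheses.** Algorithm 1 builds a list $c_1,\dots,c_T\in\mathcal H$. Client $i$ requires that, after a few members are deleted, the *union* of the remaining error sets has mass at most $\epsilon$.

The client estimates the number of deletions as follows. It reads the list in order against a test batch. Whenever a member errs on the batch, it counts one deletion and moves to its next batch. The count $g_i$ is thus determined by the current list and the client's batches. The softmax of the counts allocates the training data.

For a sufficiently large absolute constant $C_0$, set

$$L=\Big\lceil\log_2\frac{4ek}{\delta}\Big\rceil,\qquad T=hL+1,\qquad m=\frac{L+1}{\epsilon}\ln\frac{4k(L+1)}{\delta},$$

$$B=C_0\,d\ln\frac{2kdh}{\epsilon\delta},\qquad s=mTB.$$

> **Algorithm 1 (Softmax-Weighted Proper Learner)**
>
> 1. Set $\mathbf g=0$. Each client draws a test batch whose size is Poisson with mean $m$.
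> 2. For $t=1,\dots,T$:
>    - Set $\mathbf q=\operatorname{softmax}(\mathbf g\ln2)$.
>    - Each client $i$ extends its training set, if necessary, to $\lceil sq_i\rceil$ examples. Training examples are separate from test batches and are never discarded.
>    - Using only the training sets, choose $c_t\in\mathcal H$ consistent with all of them.
>    - Each client whose test batch meets $E(c_t)$ increases $g_i$ by one and discards the batch.
>    - If $\sum_i2^{g_i}>4ek/\delta$, stop and declare failure. Otherwise replace the discarded batches.
> 3. Return a projection of $c_1,\dots,c_T$ (Definition 4.1).

**Switching with a Frozen Direction.** Algorithm 2 treats noisy halfspaces. It also accepts a convex 1-Lipschitz objective $f:\mathbb R^p\to\mathbb R$ and an accuracy $\xi\in(0,1]$. For pure learning, take $f=0$ and $\xi=1$. Its constraint steps use the direction

$$u_i(w;x,y)=\frac{\gamma}{2|\langle w,x\rangle|+\gamma}\,\Big((1-2\eta_i)\operatorname{sign}\langle w,x\rangle-y\Big)\,x. \tag{2}$$

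Up to scaling, this is the Perspectron direction of Chandrasekaran et al. (2024), with half the true margin as its parameter. The unused half keeps the direction valid in a ball around $w$. We can therefore take many steps from one frozen point before testing again.

Set $v_i=(\eta_i+\epsilon)/\epsilon^2$, $v=\max_iv_i$, and

$$\lambda_i=\frac1{24\epsilon v_i},\qquad R=\Big\lceil\log_2\frac2\delta\Big\rceil,\qquad Q=R\Big(\frac{32}{\gamma^2}+\frac2{\xi^2}+1\Big),\qquad m_i=\Big\lceil48v_i\ln\frac{2kQ^2}\delta\Big\rceil.$$

Client $i$ holds a test batch of size $m_i$. A *check* at $w$ consults the clients in order. The first client whose empirical error exceeds $\eta_i+3\epsilon/4$ raises an *alarm* and replaces its batch, and the check ends there. All other batches are kept.

> **Algorithm 2 (Switching Proper Learner)**
>
> Perform $R$ runs. A run starts from $w=0$ with zero charge, and ends as soon as its charge exceeds 2. Until then, check $w$ and act as follows.
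>
> - **No alarm (objective step).** Record $w$. Set $w\leftarrow w-\xi\nabla f(w)$ for a subgradient $\nabla f(w)$, and charge $\xi^2$.
> - **Alarm from client $i$ (constraint phase).** Set $S=0$. While $\|S\|<\gamma/4$, draw a fresh $(x,y)\sim\mathcal D_i$, set $S\leftarrow S+\lambda_i\gamma\,u_i(w;x,y)$, and charge $\gamma^2/(48v)$. Then set $w\leftarrow w-S$ and charge $\gamma^2/16$.
>
> Return the recorded point with the least value of $f$.

The first-alarm rule replaces the softmax here because a softmax would make each update depend on every client's batch.

## 4 Theoretical Analysis

**Table 1.** Sample complexities with logarithmic factors omitted. In the Massart rows, $\eta=\max_i\eta_i$.

| Setting | Method | Output | Samples |
|---|---|---|---|
| Realizable | Blum et al. (2017) | majority vote | $(k+d)/\epsilon$ |
| Realizable | Separate samples | proper | $kd/\epsilon$ |
| Realizable | Mixture, then rounding | proper | $h(k+d)/\epsilon$ |
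| Realizable | **Main Theorems 4.3, 4.4** | proper | $(k+d\min\{k,h\})/\epsilon$, tight |
| Massart | Hanashiro et al. (2026) | one classifier per client, by ERM | $\frac{d}{\epsilon(1-2\eta)}+\frac{k(\eta+\epsilon)}{\epsilon^2}$ |
| Massart, margin, $k=1$ | Chandrasekaran et al. (2024); Diakonikolas and Zarifis (2024) | proper, polynomial time | $1/(\gamma^2\epsilon^2)$ |
| Massart, margin | **Main Theorem 4.7** | proper, polynomial time | $(k+\gamma^{-2})(\eta+\epsilon)/\epsilon^2$ |

We first treat general classes without noise, and then halfspaces with noise.

**Definition 4.1 (Helly Number).** A class $\mathcal H$ has Helly number at most $h$, for an integer $h\ge2$, if every finite list $c_1,\dots,c_T\in\mathcal H$ has a *projection*. A projection is a classifier $\hat c\in\mathcal H$ that is correct on every labeled point on which fewer than $T/h$ members of the list err.

This is the projection number of Bousquet et al. (2020). Lemma A.1 relates it to the usual Helly property.

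**Assumption 4.2 (Realizability).** The class $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, and Helly number at most $h$. All $\eta_i$ are zero, and some $c^*\in\mathcal H$ has zero error on every client.

**Main Theorem 4.3 (Guarantee of Algorithm 1).** *Under Assumption 4.2, with probability at least $1-\delta$, Algorithm 1 returns $\hat c\in\mathcal H$ with $\max_i\mathrm{err}_i(\hat c)\le\epsilon$ after drawing at most*

$$3mk(L+1)+k+s\Big(2+\ln\frac4\delta\Big)=\tilde O\Big(\frac{k+hd}\epsilon\Big)$$

*examples.*

**Main Theorem 4.4 (Matching Lower Bound).** *Let $d,k\ge1$, $h\ge2$, $b=\lceil\log_2(8d)\rceil$, $\epsilon\le1/(2b)$ and $\delta\le1/100$. There is a finite class, of VC dimension at most $d$ and Helly number at most $h$, for which every proper learner for realizable instances needs*

$$\Omega\Big(\frac{k+d\min\{k,h\}}{b^2\,\epsilon}\Big)$$

*examples.*

**Remark.** When $k\le h$, any hypothesis consistent with $\tilde O(d/\epsilon)$ examples from each client succeeds (Blumer et al., 1989). When $k>h$, use Algorithm 1. The minimax rate is therefore $\tilde\Theta((k+d\min\{k,h\})/\epsilon)$. It improves on both earlier proper bounds in Table 1 once $k$ is much larger than $d$ and $h$.

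**Corollary 4.5 (Halfspaces and Chance Constraints).** *Each of the following tasks can be solved with probability at least $1-\delta$ from $\tilde O((k+p^2)/\epsilon)$ samples.*

1. *Proper realizable MDL of affine halfspaces in $\mathbb R^p$.*
2. *Let $f$ be continuous and strictly convex on a compact convex set $\Theta\subset\mathbb R^p$. Let each $\mathcal D_i$ be a distribution over closed convex sets $K$, and let $w^*\in\Theta$ lie in $K$ almost surely under every $\mathcal D_i$. Find $\hat w\in\Theta$ with $f(\hat w)\le f(w^*)$ and $\mathbb P_{K\sim\mathcal D_i}(\hat w\notin K)\le\epsilon$ for all $i$.*

**Remark.** For the second task, Schildbach et al. (2013) draw $\tilde O(\rho_i/\epsilon)$ scenarios for constraint $i$, where the support rank $\rho_i$ can equal $p$. Their total can thus be of order $kp/\epsilon$. For $k\ge p^2$, our average cost per constraint is $\tilde O(1/\epsilon)$, which is the cost of testing one given solution.

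**Halfspaces with label noise.** We use the bounded-noise model of Hanashiro et al. (2026), with the known noise levels as the benchmark.

**Assumption 4.6 (Margin and Massart Noise).** There is $w^*\in\mathbb R^p$ with $\|w^*\|\le1$ such that, almost surely under every $\mathcal D_i$,

$$\|x\|\le1,\qquad|\langle w^*,x\rangle|\ge\gamma,\qquad\mathbb P_{\mathcal D_i}\big(y\ne\operatorname{sign}\langle w^*,x\rangle\mid x\big)\le\eta_i<\tfrac12.$$

**Main Theorem 4.7 (Guarantee of Algorithm 2).** *Under Assumption 4.6, with probability at least $1-\delta$, Algorithm 2 returns $\hat w$ such that*

$$\mathrm{err}_i(\hat w)\le\eta_i+\epsilon\ \text{ for all }i\in[k],\qquad f(\hat w)\le f(w^*)+\xi.$$

*With $\eta=\max_i\eta_i$, it draws at most*

$$N=O\Big(\frac{\eta+\epsilon}{\epsilon^2}\Big(k+\frac{\log(1/\delta)}{\gamma^2}\Big)\log\frac k{\gamma\xi\delta}\Big)$$

*examples. It uses $O(pQN)$ arithmetic operations and at most $Q$ first-order evaluations of $f$.*

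**Main Theorem 4.8 (Necessity of the Per-Client Cost).** *Let $\epsilon\le1/10$, $\delta\le1/3$, $\gamma\le\sqrt{\epsilon/2}$ and $\eta_i=\eta\le1/4$. In sufficiently high dimension, every learner that achieves (1) under Assumption 4.6 needs $\Omega(k(\eta+\epsilon)/\epsilon^2)$ examples. This holds for improper and computationally unbounded learners as well.*

**Remark.** For constant $\eta$, the term $\gamma^{-2}\epsilon^{-2}$ equals the polynomial-time bound for a single distribution in Table 1. Each further client therefore costs only what is needed to test a classifier on it. We do not prove that $\gamma^{-2}\epsilon^{-2}$ is optimal for efficient learners. Diakonikolas et al. (2023) give statistical-query evidence that the factor $\epsilon^{-2}$ is necessary.

> **Sample Decomposition.** Up to logarithmic factors, both upper bounds have the form
> $$\underbrace{k\cdot(\text{size of one test})}_{\text{certification}}\ +\ \underbrace{\mathcal C\cdot(\text{size of one test})}_{\text{learning}}.$$
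> Without noise, a test has size $1/\epsilon$ and $\mathcal C=hd$. With Massart noise, a test has size $(\eta+\epsilon)/\epsilon^2$ and $\mathcal C=\gamma^{-2}$.

## 5 Conclusion

Steering by constraint estimates at the current iterate gives proper multi-distribution learners with additive sample complexity. It yields the realizable minimax rate in terms of the Helly number, and an efficient learner for noisy margin halfspaces.

Two limitations remain. First, the lower bound of Main Theorem 4.4 is for the worst class with given $d$ and $h$, so it does not determine the rate for margin-free halfspaces when $k<p^2$. Second, we make no claim that the projection in Algorithm 1 can be computed in polynomial time.

# Appendices

Appendix A collects the lemmas. Appendices B and C prove the upper bounds, and Appendix D proves the lower bounds. Appendix E reviews related work.

## A Lemmas Used in Proofs

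We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $M_0$ reaches a level $a$ with probability at most $M_0/a$.

**Lemma A.1 (Projections).**

(a) Suppose $\mathcal X$ is finite and every non-realizable set of labeled points has a non-realizable subset of size at most $h$. Then $\mathcal H$ has Helly number at most $h$.

(b) For $w_1,\dots,w_T\in\mathbb R^p$, some point of their convex hull lies in every convex set that omits fewer than $T/(p+1)$ of them.

*Proof.* (a) Consider the labeled points on which fewer than $T/h$ members of a list err. Any $h$ of these points are all classified correctly by some member. Hence the whole set is realizable.

(b) Consider the sublists that omit fewer than $T/(p+1)$ members. Any $p+1$ of them share a member. By Helly's theorem their convex hulls have a common point. ∎

**Lemma A.2 (Nets under Adaptive Allocation).** Let $\mathcal H$ have VC dimension at most $d$. Draw at most $N$ examples $z_l\sim\mathcal D_{i_l}$, where $i_l$ may depend on earlier examples and on independent randomness. With probability at least $1-\delta$, for every $j$ and every $c\in\mathcal H$ consistent with $z_1,\dots,z_j$,

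$$\sum_{l\le j}\mathrm{err}_{i_l}(c)\le C_1d\ln\frac{2kdN}\delta,$$

where $C_1$ is an absolute constant.

*Proof.* For the analysis only, draw a population $P_i$ of $M=\lceil CN^2dk/\delta\rceil$ independent examples from each $\mathcal D_i$. Let $\widehat{\mathrm{err}}_i$ denote the error on $P_i$. For a large constant $C$, two facts hold.

- **(F1)** By Sauer's lemma, $\mathcal H$ has at most $(ekM)^d$ error patterns on the populations.
- **(F2)** By VC uniform convergence, with probability at least $1-\delta/3$, we have $\mathrm{err}_i(c)\le\widehat{\mathrm{err}}_i(c)+1/N$ for all $i$ and $c$.

Let $I_1,\dots,I_N$ be independent and uniform on $[M]$. Define a modified process that takes $z_l=P_{i_l}[I_l]$. The true process can be generated in the same way, except that it uses a fresh example whenever an index repeats. The two processes therefore coincide with probability at least $1-N^2/M\ge1-\delta/3$.

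Condition on the populations and fix a pattern $c$. Since $(1-a)e^a\le1$, the sequence

$$\mathbf 1\{c\text{ is consistent with }z_1,\dots,z_j\}\,\exp\Big(\sum_{l\le j}\widehat{\mathrm{err}}_{i_l}(c)\Big)$$

is a supermartingale in the modified process. Apply Ville's inequality and a union bound using (F1). With probability at least $1-\delta/3$, the sum in the exponent is at most $d\ln(ekM)+\ln(3/\delta)$ for every $j$ and every consistent pattern. By (F2), passing to true errors adds at most 1. ∎

**Lemma A.3 (A Batch Kept Until It Is Hit).** Let $X$ be a Poisson process with intensity $m\mathcal D$. Sets $E_1,E_2,\dots$ are tested against $X$ until one of them meets it. Each set depends on $X$ only through the earlier outcomes.

(a) Given the past and $E_t$, the set $E_t$ meets $X$ with probability at most $m\mathcal D(E_t)$.

(b) With probability at least $1-e^{-ma}$, the union of the sets that miss $X$ has mass at most $a$.

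*Proof.* Let $U_t=E_1\cup\dots\cup E_t$. The restrictions of a Poisson process to disjoint sets are independent. By induction, given $t-1$ misses, $X$ is a Poisson process with intensity $m\mathcal D$ on the complement of $U_{t-1}$.

The next miss therefore has probability $\exp(-m\mathcal D(E_t\setminus U_{t-1}))$, which gives (a). It also shows that $\mathbf 1\{X\cap U_t=\emptyset\}\,e^{m\mathcal D(U_t)}$ is a martingale. Ville's inequality gives (b). ∎

**Lemma A.4 (One Direction for a Ball of Comparators).** Under Assumption 4.6, fix $i$ and $w$, and let $\Delta=\mathrm{err}_i(w)-\eta_i$. Let $u=u_i(w;x,y)$ with $(x,y)\sim\mathcal D_i$. For every $w'$ with $\|w'-w^*\|\le\gamma/2$,

$$\mathbb E\langle u,w-w'\rangle\ge\gamma\Delta,\qquad\mathbb E\|u\|^2\le6\eta_i+4\Delta.$$

*Proof.* Fix $x$. Write $a=\operatorname{sign}\langle w,x\rangle$, $a^*=\operatorname{sign}\langle w^*,x\rangle$, $t=|\langle w,x\rangle|$ and $\rho=\gamma/(2t+\gamma)$. The margin assumption gives $\langle w',x\rangle=a^*t'$ with $t'\ge\gamma/2$. The noise assumption gives $\mathbb E[y\mid x]=\beta_xa^*$ with $\beta_x\ge\beta:=1-2\eta_i$. Hence

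$$\mathbb E[\langle u,w-w'\rangle\mid x]=\rho\,(\beta a-\beta_xa^*)(at-a^*t').$$

- If $a=a^*$, this equals $(\beta-\beta_x)\rho(t-t')$. It is at least $\frac\gamma2(\beta-\beta_x)$, because $\beta-\beta_x\le0$ and $\rho(t-t')\le\gamma/2$.
- If $a=-a^*$, it equals $(\beta+\beta_x)\rho(t+t')$. It is at least $\frac\gamma2(\beta+\beta_x)$, because $\rho(t+t')\ge\gamma/2$.

In both cases the lower bound is $\frac\gamma2(\beta-\beta_xaa^*)=\gamma\,(\mathbb P(y\ne a\mid x)-\eta_i)$. Averaging over $x$ proves the first claim.

For the second claim, $\|u\|\le|\beta a-y|$. This equals $2\eta_i$ when $y=a$, and is at most 2 otherwise. Thus $\mathbb E\|u\|^2\le4\eta_i^2+4(\eta_i+\Delta)\le6\eta_i+4\Delta$. ∎

**Lemma A.5 (Searching for One Client).** Let $\mathbb P_0,\dots,\mathbb P_\ell$ be priors on instances under which the clients' distributions are independent. Suppose that $\mathbb P_j$ differs from $\mathbb P_0$ only at client $j$, and that the two laws of that client's first $\lfloor r\rfloor$ examples are within total variation $1/8$.

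Suppose a learner draws at most $N$ examples, and that there are events $A_j$ about its output with $\mathbb P_j(A_j)\ge2/3$ and $\frac1\ell\sum_j\mathbb P_0(A_j)\le1/3$. Then $N\ge\ell r/5$.

*Proof.* Let $N_j$ count the examples drawn from client $j$. Couple the first $\lfloor r\rfloor$ examples of client $j$ optimally, and share all randomness that does not belong to client $j$. This gives

$$\mathbb P_j(A_j)\le\mathbb P_0(A_j)+\mathbb P_0(N_j>r)+\tfrac18.$$

At most $N/r$ clients have $N_j>r$. Averaging over $j$ yields $\frac23\le\frac13+\frac N{\ell r}+\frac18$. ∎

## B Proof for Result of Realizable Proper Learning

### B.1 Proof of Main Theorem 4.3

Let $W_t=\sum_i2^{g_i}$ after round $t$, so that $W_0=k$.

**Step 1: Bound the softmax-weighted error.** There are at most $k(s+1)$ training examples. Apply Lemma A.2 with $N=\lceil k(s+1)\rceil$ and confidence $\delta/4$, treating the test batches as independent randomness.

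Since $\ln N=O(\ln C_0+\ln\frac{2kdh}{\epsilon\delta})$, the bound of the lemma is at most $B$ when $C_0$ is large enough. In round $t$, client $i$ holds at least $sq_i$ training examples. Hence, with probability at least $1-\delta/4$, every round satisfies

$$\sum_iq_i\,\mathrm{err}_i(c_t)\le\frac Bs=\frac1{mT}. \tag{3}$$

**Step 2: Bound the constraint estimates.** Let $\mathcal F_t$ be generated by the training examples and hypotheses up to round $t$, and by the test outcomes before round $t$. Whether (3) holds in round $t$ is determined by $\mathcal F_t$. If it does hold, Lemma A.3(a) gives

$$\mathbb E[W_t\mid\mathcal F_t]\le W_{t-1}\Big(1+m\sum_iq_i\,\mathrm{err}_i(c_t)\Big)\le W_{t-1}\Big(1+\frac1T\Big).$$

Thus $W_t(1+1/T)^{-t}$, frozen just before the first round that violates (3), is a supermartingale. By Ville's inequality, the probability that (3) always holds and some $W_t$ exceeds $4ek/\delta$ is at most $\delta/4$.

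Outside these two failure events, the algorithm completes all $T$ rounds and every $g_i$ is at most $L$.

**Step 3: Bound the error of the projection.** Because of the stopping rule, a client uses at most $L+1$ batches. Apply Lemma A.3(b) to each batch with $a=\epsilon/(L+1)$. The total failure probability is at most $k(L+1)e^{-ma}=\delta/4$.

Fix a client $i$, and set aside the $g_i\le L$ hypotheses that hit one of its batches. Every other hypothesis missed the batch it was tested on. The error sets of these other hypotheses therefore have a union of $\mathcal D_i$-mass at most $(L+1)a=\epsilon$.

A labeled point outside this union is misclassified by at most $L<T/h$ members of the list, so $\hat c$ classifies it correctly. Hence $\mathrm{err}_i(\hat c)\le\epsilon$.

**Step 4: Count the samples.** The total size of the test batches is dominated by a Poisson variable with mean $\mu=mk(L+1)$. It exceeds $3\mu$ with probability at most $e^{-\mu}\le\delta/4$.

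Let $\omega_i(t)=2^{g_i}$ after round $t$. Both $\omega_i(t)$ and $W_t$ are nondecreasing in $t$, so

$$\sum_i\max_t\frac{\omega_i(t)}{W_t}\le\sum_i\Big(\frac{\omega_i(0)}{W_0}+\sum_{t=1}^T\frac{\omega_i(t)-\omega_i(t-1)}{W_t}\Big)=1+\sum_{t=1}^T\frac{W_t-W_{t-1}}{W_t}\le1+\ln\frac{W_T}{W_0}.$$

The right side is at most $2+\ln(4/\delta)$. The training sets therefore contain at most $k+s(2+\ln(4/\delta))$ examples. The four failure probabilities sum to $\delta$. ∎

### B.2 Proof of Corollary 4.5

**Halfspaces.** The VC dimension is $p+1$. The parameter vectors in $\mathbb R^{p+1}$ that classify a given labeled point correctly form a convex set. Lemma A.1(b) therefore gives Helly number at most $p+2$, and Main Theorem 4.3 applies.

**Chance constraints.** Set $E(w)=\{K:w\notin K\}$, and run Algorithm 1 with $d=p$ and $h=p+1$. Let $c_t$ be the minimizer of $f$ over $\Theta$ subject to all training constraints, and let $\hat w$ be the point given by Lemma A.1(b). Each $c_t$ has $f(c_t)\le f(w^*)$, so convexity gives $f(\hat w)\le f(w^*)$.

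The proof in B.1 uses the VC dimension only through (F1) and (F2), and only for the points $c_t$. We now replace these two facts.

Let $c$ minimize $f$ subject to finitely many constraints. The constraints have a common point, but have none in common with $\{w\in\Theta:f(w)<f(c)\}$. By Helly's theorem, at most $p$ of them already give the optimal value $f(c)$. By strict convexity they also determine $c$. The populations thus generate at most $(kM+1)^p$ candidates for $c_t$, which replaces (F1).

Each candidate is defined by at most $p$ population members and is independent of the others. Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta/3$, every candidate $c$ and client $i$ satisfy

$$\mathrm{err}_i(c)\le\widehat{\mathrm{err}}_i(c)+\frac pM+\sqrt{\frac{p\ln(kM+1)+\ln(3k/\delta)}{2(M-p)}}.$$

The last two terms sum to at most $1/N$ for some $M$ polynomial in $N,p,k$ and $1/\delta$. This replaces (F2), and changes only the constants $C_1$ and $C_0$. ∎

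## C Proof for Result of Proper Learning with Massart Noise

We prove Main Theorem 4.7.

**Step 1: Count the operations.** A check is made only while the charge is at most 2. Whatever the clients answer, one run therefore contains at most

- $32/\gamma^2+2/\xi^2+1$ checks,
- $32/\gamma^2+1$ alarms, and
- $96v/\gamma^2+1$ gradient examples.

There are thus at most $Q$ checks overall. The number of examples is at most

$$\sum_im_i+R\Big(\frac{32}{\gamma^2}+1\Big)\max_im_i+R\Big(\frac{96v}{\gamma^2}+1\Big).$$

This gives the stated bounds on samples and time.

**Step 2: Show that the reused batches answer correctly.** Call an answer *wrong* if client $i$ raises an alarm at $w$ although $\mathrm{err}_i(w)\le\eta_i+\epsilon/2$, or passes $w$ although $\mathrm{err}_i(w)>\eta_i+\epsilon$. For a point $w$ independent of the batch, the multiplicative Chernoff bounds show that a wrong answer has probability at most

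$$\exp\big(-m_i/(48v_i)\big)\le\frac{\delta}{2kQ^2}.$$

Draw all batches and all gradient examples in advance, and fix the $j$-th batch of client $i$. Consider an auxiliary execution in which this batch always answers "pass". It checks at most $Q$ points, and these points are independent of the batch.

The real execution agrees with the auxiliary one until this batch first raises an alarm, at which time the batch is discarded. Every point at which the batch is really consulted is therefore among the auxiliary points. A union bound over $k$ clients, $Q$ batches and $Q$ points shows that a wrong answer occurs with probability at most $\delta/2$.

**Step 3: Show that a potential pays for every charge.** Call a check *successful* if it raises no alarm and $f(w)\le f(w^*)+\xi$. Fix a run, and condition on all test batches and on the earlier runs. Follow the run until it ends, a check is successful, or an answer is wrong. With $S=0$ outside constraint phases, define

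$$\Psi=\|w-S-w^*\|^2+\|S\|^2.$$

*3.1: objective steps.* Here $f(w)>f(w^*)+\xi$. By convexity and the Lipschitz bound, $\Psi$ changes by at most $-2\xi(f(w)-f(w^*))+\xi^2\le-\xi^2$.

*3.2: steps inside a constraint phase.* The alarm was not wrong, so $\Delta=\mathrm{err}_i(w)-\eta_i>\epsilon/2$. Adding $\lambda_i\gamma u$ to $S$ changes $\Psi$ by exactly

$$-2\lambda_i\gamma\,\big\langle u,\ w-(w^*+2S)\big\rangle+2\lambda_i^2\gamma^2\|u\|^2.$$

Before the step we have $\|2S\|<\gamma/2$, so Lemma A.4 applies with $w'=w^*+2S$. Moreover, $\Delta>\epsilon/2$ gives

$$6\eta_i+4\Delta\le\frac{12\Delta(\eta_i+\epsilon)}{\epsilon}=\frac{\Delta}{2\lambda_i}.$$

The conditional expectation of the change is therefore at most

$$-2\lambda_i\gamma^2\Delta+\lambda_i\gamma^2\Delta\le-\frac{\lambda_i\gamma^2\epsilon}2\le-\frac{\gamma^2}{48v}.$$

*3.3: the end of a constraint phase.* Replacing $(w,S)$ by $(w-S,0)$ lowers $\Psi$ by $\|S\|^2\ge\gamma^2/16$.

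**Step 4: Conclude.** By Step 3, the sum of $\Psi$ and the charge is a nonnegative supermartingale. It starts at $\|w^*\|^2\le1$. By Ville's inequality, the run ends before any successful check or wrong answer with probability at most $1/2$. This happens in all $R$ runs with probability at most $2^{-R}\le\delta/2$.

Together with Step 2, with probability at least $1-\delta$ no answer is wrong and some check is successful. Every recorded point then satisfies all $k$ error constraints. The one with the least objective has value at most $f(w^*)+\xi$. ∎

## D Proofs for the Lower Bounds

### D.1 Proof of Main Theorem 4.4

**Step 1: Two elementary bounds.** The class of all classifiers on $d$ points has Helly number at most 2 by Lemma A.1(a). For $d\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$, learning it needs at least $(d-1)/(32\epsilon)$ examples, even when all clients are identical (Ehrenfeucht et al., 1989).

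Next take the domain $\{\bot,x_1,\dots,x_k\}$, and the classifiers that are positive at $\bot$ and negative on at most one point. This class has VC dimension 1 and Helly number at most 2. Client $i$ draws $x_i$ with probability $2\epsilon$, and $\bot$ otherwise.

Under $\mathbb P_0$ all labels are positive, and under $\mathbb P_j$ only $x_j$ is negative. Let $A_j$ be the event that the output is negative at $x_j$. Lemma A.5 with $r=1/(16\epsilon)$ gives $N\ge k/(80\epsilon)$.

Put $\ell=\min\{k,\lfloor h/b\rfloor\}$. If $d\le5$, the second bound proves the theorem. If $\ell<3$, then $\min\{k,h\}<3b$, and the larger of the two bounds proves it. We may therefore assume $\ell\ge3$ and $d\ge6$, and the latter implies $d\ge b$.

**Step 2: The class.** Let $n=b\lfloor d/b\rfloor\ge d/2$, and split $[n]$ into blocks of length $b$. Call a word in $\{0,1\}^n$ *even* if all its blocks have even parity, and *odd* if all have odd parity.

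The domain is $\{\bot\}\cup([\ell]\times[n]\times\{0,1\})$. For each $j\in[\ell]$ and each even word $\sigma$, the class contains the classifier

$$c_{j,\sigma}(\bot)=+1,\qquad c_{j,\sigma}(i,t,a)=-1\iff i=j\text{ and }\sigma_t\ne a.$$

*2.1: VC dimension.* A shattered set can be labeled entirely negative, so its points share their first coordinate. On such points there are at most $2^{n-1}+1$ patterns. The VC dimension is therefore at most $n\le d$.

*2.2: Helly number.* For the classifiers $c_{j,\cdot}$, a labeled point with first coordinate $j$ prescribes one bit of $\sigma$. If no even word meets a set of prescriptions, then two of them conflict or $b$ of them fix an odd block. In either case at most $b$ points exclude the index $j$.

Consider a non-realizable set. If all its labels are positive, at most $\ell b$ of its points exclude all indices. If it contains $(\bot,-1)$, or negative points with different first coordinates, at most two points suffice. Otherwise one negative point forces an index $j$, and at most $b$ further points exclude $j$. By Lemma A.1(a), the Helly number is at most $\ell b\le h$.

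**Step 3: The instances.** All labels are positive. Client $i\le\ell$ has a hidden word $\sigma^{(i)}$. With probability $\theta=2b\epsilon\le1$ it draws $(i,t,\sigma^{(i)}_t)$ for a uniform $t\in[n]$, and otherwise it draws $\bot$. The remaining clients always draw $\bot$.

Under $\mathbb P_0$ the hidden words are independent uniform odd words. Under $\mathbb P_j$ the word $\sigma^{(j)}$ is instead a uniform even word, and $c_{j,\sigma^{(j)}}$ has zero error on all clients. The prior $\mathbb P_0$ is not realizable and serves only for comparison. On it we cut the learner off after $N$ examples.

An even word and an odd word differ in every block. Under $\mathbb P_j$, any $c_{i,\sigma}$ with $i\ne j$ therefore has error at least $\theta/b=2\epsilon$ on client $i$. Let $A_j$ be the event that the output has index $j$. A proper learner has $\mathbb P_j(A_j)\ge2/3$, while $\frac1\ell\sum_j\mathbb P_0(A_j)\le1/\ell\le1/3$.

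**Step 4: Indistinguishability.** Until a full block has been seen, the bits at the observed positions are independent and uniform under either parity. Take $r=n/(2\theta)$. The probability that the first $\lfloor r\rfloor$ examples cover some block is at most

$$\frac nb\Big(\frac{r\theta}n\Big)^b\le n2^{-b}\le\frac18.$$

Lemma A.5 and $\ell\ge\min\{k,h\}/(2b)$ give

$$N\ge\frac{\ell n}{10\theta}\ge\frac{d\min\{k,h\}}{80b^2\epsilon}.$$

Choosing the harder of this class and the second class of Step 1 proves the theorem. ∎

### D.2 Proof of Main Theorem 4.8

**Step 1: The instances.** Let $n=\lfloor1/(5\epsilon)\rfloor\ge1/(10\epsilon)$. Client $i$ is uniform on the $n^2$ points $(e_0+e_{i,a})/\sqrt2$, where all the vectors $e_0$ and $e_{i,a}$ are orthonormal. Divide each client's points into $n$ blocks of size $n$.

Under $\mathbb P_0$ the target is $e_0$. Under $\mathbb P_j$, form a set $J$ by choosing one uniform index from each block of client $j$, and take the target

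$$w^*=\frac{e_0-2\sum_{a\in J}e_{j,a}}{\sqrt{4n+1}}.$$

This target is negative exactly on $J$, which has mass $1/n\ge5\epsilon$. Its margin is $1/\sqrt{8n+2}\ge\sqrt{\epsilon/2}$.

If $\eta>\epsilon$, flip every label with probability $\eta$. Otherwise flip none. In both cases, since $\eta\le1/4$, an error of at most $\eta+\epsilon$ forces the disagreement with the target to be at most $2\epsilon$.

Let $A_j$ be the event that the output is negative on more than a $2\epsilon$ fraction of client $j$'s points. Then $\mathbb P_0(A_j)\le1/3$ and $\mathbb P_j(A_j)\ge2/3$.

**Step 2: Indistinguishability.** If $\eta\le\epsilon$, the two laws differ only when an example falls in $J$, so Lemma A.5 applies with $r=n/8$.

If $\eta>\epsilon$, take $r=\eta n^2/40$ and let $\kappa=\frac{(1-2\eta)^2}{\eta(1-\eta)}\le1/\eta$. For an independent copy $J'$ of $J$, the overlap $Z=|J\cap J'|$ is $\mathrm{Binomial}(n,1/n)$. The chi-square divergence between the laws of the first $\lfloor r\rfloor$ examples satisfies

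$$1+\chi^2=\mathbb E\Big(1+\frac{\kappa Z}{n^2}\Big)^{\lfloor r\rfloor}\le\mathbb Ee^{Z/40}\le\exp(e^{1/40}-1)<1.03.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}<1/8$. In both cases Lemma A.5 gives $N\ge kr/5=\Omega(k(\eta+\epsilon)/\epsilon^2)$. ∎

## E Related Work

**Multi-Distribution Learning.** Blum et al. (2017) introduced the realizable problem, and Chen et al. (2018) and Nguyen and Zakynthinou (2018) sharpened their bounds with multiplicative weights. Zhang et al. (2024) and Peng (2024) obtained additive agnostic rates with randomized predictors. Larsen et al. (2024) showed that derandomization is computationally hard in general, and gave an improper deterministic predictor when the clients share their conditional label distribution. Hanashiro et al. (2026) studied bounded noise with one classifier per client. Main Theorem 4.8 adapts their approach of hiding a testing problem in one client to margin halfspaces.

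Algorithm 1 owes its doubling of weights to this literature and to Clarkson (1995). Sizing training sets by the running maximum of the weights follows Zhang et al. (2024). The difference lies in what the weights measure. Ours estimate a constraint on the union of the errors in the list, so no client has to measure an individual hypothesis to accuracy $\epsilon/h$.

**Proper Learning and Scenario Optimization.** The projection step, and the role of Helly numbers in single-distribution proper learning, are due to Bousquet et al. (2020). Counting support constraints is the basis of the scenario approach (Calafiore and Campi, 2005), which Schildbach et al. (2013) extended to several chance constraints.

**Massart Halfspaces.** Diakonikolas, Gouleakis and Tzamos (2019) gave the first efficient distribution-free learner, and Chen et al. (2020) gave a proper one. The direction (2), and the inequality of Lemma A.4 for a single comparator, come from Chandrasekaran et al. (2024). We use that inequality over a ball of comparators, through the potential $\Psi$. This limits each run to $O(\gamma^{-2})$ alarms, whereas testing after every gradient step would allow order $\gamma^{-2}\epsilon^{-2}$ of them.

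**Switching Methods and Data Reuse.** Switching goes back to Polyak (1967), and Lan and Zhou (2020) developed it for expectation constraints. Luo et al. (2026) combined it with softmax weights for convex worst-client problems. Keeping a test set until it crosses a threshold is familiar from adaptive data analysis (Blum and Hardt, 2015; Dwork et al., 2015).
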